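# A Sharp Exponent for the Stationarity of Smoothing Descent Limits under Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The extrapolated smoothing descent algorithm of Chen, Liu and Wang minimizes a least squares term plus a gradient penalty such as $\sum_i\|d_iu\|^p$, $0<p<1$, over a compact convex set. It is known to produce affine-scaled stationary points. This paper determines the exponents for which more is true. Let the feasible set be given by finitely many convex inequalities with $\nu$-Hölder gradients, and let Slater's condition hold. If $p>1/(1+\nu)$, every accumulation point of the iterates at which the smoothing parameter is reduced is a KKT point. No qualification condition linking the penalty to the constraints is needed. If $p\le 1/(1+\nu)$ and the reduction factor is at least $1/2$, there are a denoising problem of this type and an open set of data for which the algorithm converges, from every feasible starting point, to a point that is not even limiting stationary. For $p=1/2$ the feasible set is a Euclidean ball. On intersections of ellipsoids and polyhedra satisfying Slater's condition, $p=1/2$ is the only exponent at which this failure occurs.

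**Keywords** Non-Lipschitz optimization, Smooth approximation, Limiting stationarity, Qualification condition, Image denoising

**2000 MR Subject Classification** 49J52, 65K05, 90C26, 94A08

## 1 Introduction

Concave gradient penalties are widely used in image restoration because they preserve edges. We consider

$$\min_{u\in\Omega}\ F(u)=r(u)+h(u),\qquad r(u)=\sum_{i=1}^n\varphi(\|d_iu\|),\tag{1.1}$$

where $\Omega$ is compact and convex, $h$ is a least squares term and $d_i$ is the discrete gradient at pixel $i$. The model potential is $\varphi(t)=t^p$ with $0<p<1$, and $p=1/2$ is a common choice (see [17]).

Smoothing methods replace $F$ by a differentiable function $F_\eta$ and drive $\eta$ to zero (see [3]). For non-Lipschitz potentials, their limits are usually described by a scaled stationarity condition (see [1, 6, 16]). Chen, Liu and Wang [8] obtained such a result for their extrapolated smoothing descent algorithm (ESDA for short) on a general compact convex set. Related conditions under convex constraints appear in [2, 7].

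The condition in [8] compares a point $u^*$ only with feasible images whose gradients vanish wherever those of $u^*$ do. If this subspace of images is tangent to a curved part of the boundary of $\Omega$, there may be no other such image, and the condition is then empty. Multiplier rules are known under additional qualification conditions that control the interaction between the singular directions of the penalty and the constraints (see [4–5, 9]). For definable smoothing families, Schechtman [13] describes limits of gradients by stratification, which again gives information along a stratum. The counterexamples of Tao [14] concern a different question, the convergence of the whole sequence.

In this paper, we ask whether the weak conclusion in [8] is a limitation of the analysis or of the algorithm. The answer depends on $p$ and on the regularity of the constraints. For constraints with $\nu$-Hölder gradients that satisfy Slater's condition, our results are the following.

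- If $p>1/(1+\nu)$, the accumulation points of ESDA at the reductions of $\eta$ are KKT points, even in the tangent case (Theorem 3.1). The same holds for all local minimizers. In this range, no qualification condition involving the penalty is needed.

- If $p\le1/(1+\nu)$, ESDA can converge from every feasible starting point to a point that is not limiting stationary (Theorem 4.1). This happens for an open set of data and for any reduction factor in $[1/2,1)$, which includes the value used in the experiments of [8]. Thus the exponent $1/(1+\nu)$ is sharp.

- If every constraint is affine or strongly convex with Lipschitz gradient, those accumulation points are Fréchet stationary for all $p\ne1/2$ (Theorem 3.2). At $p=1/2$ the conclusion already fails on a ball.

Section 2 describes the problem and the algorithm. Section 3 proves the positive results, Section 4 gives the counterexample, and Section 5 concludes.

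## 2 The Problem and the Algorithm

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\Omega$ for the projection onto $\Omega$, and $\iota_\Omega$ for the indicator function of $\Omega$. Each $d_i$ is a $2\times n$ matrix.

**Definition 2.1** (see [12]) *Let $G(u)$ be finite. The Fréchet subdifferential $\hat\partial G(u)$ consists of the vectors $\zeta$ with $G(v)\ge G(u)+\langle\zeta,v-u\rangle+o(\|v-u\|)$. The limiting subdifferential $\partial G(u)$ consists of the limits of sequences $\zeta_l\in\hat\partial G(u_l)$ with $u_l\to u$ and $G(u_l)\to G(u)$.*

We use two standard estimates.

**Lemma 2.1** (Hoffman [10]) *For matrices $A_1,A_2$ with $n$ columns there is a constant $C$ such that*
$$\operatorname{dist}(v,\{z:A_1z\le0,\ A_2z=0\})\le C\|A_2v\|\quad\text{whenever }A_1v\le0.$$

**Lemma 2.2** *Let $g$ be convex with locally $\nu$-Hölder gradient, $0<\nu\le1$. For $u$ near $u^*$,*
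$$\|\nabla g(u)-\nabla g(u^*)\|\le C\big(g(u)-g(u^*)-\langle\nabla g(u^*),u-u^*\rangle\big)^{\nu/(1+\nu)}.$$

**Proof** Denote the expression in parentheses by $\tilde g(u)$, so that $\tilde g\ge0$. Let $G=\|\nabla\tilde g(u)\|$ and let $L>0$ be a local Hölder constant. A step of length $t=(G/2L)^{1/\nu}$ along $-\nabla\tilde g(u)$ gives $0\le\tilde g(u)-tG+Lt^{1+\nu}=\tilde g(u)-tG/2$, which is the claim. ∎

### 2.2 The problem and basic assumptions

Throughout, $h(u)=\frac\alpha2\|Hu-f\|^2$.

**Assumption 2.1** Let $0<p<1$ and $0<\nu\le1$.

(a) The potential $\varphi$ is continuous, nondecreasing and concave on $[0,\infty)$, and $C^2$ on $(0,\infty)$. Moreover $\varphi(0)=0$, $\varphi'(0^+)=+\infty$, and $\varphi'(t)\le Ct^{p-1}$ on $(0,1]$.

(b) The set $\Omega=\{u:g_j(u)\le0,\ j\in\mathcal J\}$ is compact, $\mathcal J$ is finite, and each $g_j:\mathbb R^n\to\mathbb R$ is convex with locally $\nu$-Hölder gradient.

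(c) (Slater's condition) At some point of $\Omega$, all non-affine $g_j$ are negative.

Part (a) covers both non-Lipschitz potentials listed in [8], namely $t^p$ and $\ln(1+\beta t^p)$. Under (b)–(c), the normal cone of $\Omega$ is generated by the gradients of the active constraints (see [11, Section 28]).

For $u^*\in\Omega$, put
$$I=\{i:d_iu^*=0\},\qquad \mathcal A=\{j:g_j(u^*)=0\},\qquad S(u)=h(u)+\sum_{i\notin I}\varphi(\|d_iu\|).$$
The function $S$ is $C^2$ near $u^*$.

**Definition 2.2** *The point $u^*$ is*

(i) *a KKT point if there are $\mu_i\in\mathbb R^2$ and $\lambda_j\ge0$ with*
$$\nabla S(u^*)+\sum_{i\in I}d_i^T\mu_i+\sum_{j\in\mathcal A}\lambda_j\nabla g_j(u^*)=0;$$

(ii) *Fréchet stationary if $0\in\hat\partial(F+\iota_\Omega)(u^*)$;*

(iii) *limiting stationary if $0\in\partial(F+\iota_\Omega)(u^*)$;*

(iv) *affine-scaled stationary if $\langle\nabla S(u^*),v-u^*\rangle\ge0$ for every $v\in\Omega$ with $d_iv=0$ for all $i\in I$.*

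**Remark 2.1** Condition (iv) is the conclusion of [8, Theorem 3.3(3)], and (i)⇒(ii)⇒(iii)⇒(iv). Indeed, (i) gives, for $u\in\Omega$,
$$F(u)-F(u^*)\ge\sum_{i\in I}\big(\varphi(\|d_iu\|)-\|\mu_i\|\|d_iu\|\big)+o(\|u-u^*\|),$$
and the sum is nonnegative near $u^*$. For the last implication, let $u_l\to u^*$ have Fréchet subgradients $\zeta_l\to0$. The terms with $i\in I$ do not increase along the segment from $u_l$ to $v$. Hence $\langle\nabla S(u_l)-\zeta_l,v-u_l\rangle\ge0$, and (iv) follows in the limit.

### 2.3 The algorithm

Following [8], set
$$\varphi_\eta(t)=\begin{cases}\varphi(t),&t>\eta,\\ \varphi\big(\frac{t^2}{2\eta}+\frac\eta2\big),&0\le t\le\eta,\end{cases}\qquad r_\eta(u)=\sum_i\varphi_\eta(\|d_iu\|),\qquad F_\eta=r_\eta+h.$$

**Algorithm 1** (ESDA [8], run without termination) Fix $\rho,\delta,\tau_1\in(0,1)$, $\tau,s_0,\eta_0>0$ and $u_{-1}=u_0\in\Omega$. Let $\theta_0=1$ and $\theta_{k+1}=(1+\sqrt{1+4\theta_k^2})/2$. For $k=0,1,\dots$:

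*Step 1.* Let $q_{k+1}=u_k+\frac{\theta_k-1}{\theta_{k+1}}(u_k-u_{k-1})$ if this point is feasible and its $F_{\eta_k}$-value is at most $F_{\eta_k}(u_k)$. Otherwise let $q_{k+1}=u_k$.

*Step 2.* Put $z_{k+1}=q_{k+1}-s_0\nabla h(q_{k+1})$ and $\hat u_{k+1}=\Pi_\Omega(z_{k+1}-s_{k+1}\nabla r_{\eta_k}(z_{k+1}))$.

*Step 3.* Put $\bar u_{k+1}=\Pi_\Omega(u_k-\alpha_{k+1}\nabla F_{\eta_k}(u_k))$, multiplying $\alpha_{k+1}$ by $\rho$ until
$$F_{\eta_k}(\bar u_{k+1})\le F_{\eta_k}(u_k)-\delta\|\bar u_{k+1}-u_k\|^2.$$

*Step 4.* Let $u_{k+1}=\hat u_{k+1}$ if $F_{\eta_k}(\hat u_{k+1})\le F_{\eta_k}(\bar u_{k+1})$, and $u_{k+1}=\bar u_{k+1}$ otherwise.

*Step 5.* Let $\eta_{k+1}=\tau_1\eta_k$ if $\|\bar u_{k+1}-u_k\|<\tau\eta_k\alpha_{k+1}$, and $\eta_{k+1}=\eta_k$ otherwise.

The stepsizes are left to the user in [8]. We allow arbitrary $s_{k+1}\ge0$. We assume that the first trial value of $\alpha_{k+1}$ is at most a fixed number $\bar\alpha$, and at least a positive number depending only on $\eta_k$.

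**Proposition 2.1** *The smoothing parameter is reduced at infinitely many iterations $k_1<k_2<\cdots$. At each such iteration $k$, there are $\lambda_j\ge0$ with $\lambda_jg_j(\bar u_{k+1})=0$ and*
$$\Big\|\nabla F_{\eta_k}(u_k)+\sum_j\lambda_j\nabla g_j(\bar u_{k+1})\Big\|<\tau\eta_k,\qquad\|\bar u_{k+1}-u_k\|\le\tau\bar\alpha\eta_k.\tag{2.1}$$

**Proof** Suppose that $\eta_k$ is eventually equal to some $\eta$. Steps 3–4 give $\|\bar u_{k+1}-u_k\|\to0$. Since $\nabla F_\eta$ is Lipschitz on $\Omega$, the accepted stepsizes stay away from zero. The test in Step 5 is then met, a contradiction. The estimates (2.1) follow from that test and the optimality condition for the projection. ∎

Theorem 3.3 of [8] is stated for $u_{k_l+1}$, while its proof passes to the limit in $u_{k_l}$ and $\bar u_{k_l+1}$. We use the latter two sequences, which have the same accumulation points. The distinction plays no role in Section 4, where the whole sequence converges.

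## 3 Convergence Analysis

The multipliers in (2.1) may be unbounded. The following lemma shows that, above the critical exponent, they grow too slowly for the curvature of the constraints to affect the limit.

**Lemma 3.1** *Let Assumption 2.1 hold with $p>1/(1+\nu)$. Consider a sequence of tuples $(\eta,u,\bar u,\lambda)$ such that $\eta\to0$, $u\to u^*$, $\bar u\in\Omega$, $\|\bar u-u\|=O(\eta)$, $\lambda_j\ge0$, $\lambda_jg_j(\bar u)=0$, and*
$$\nabla F_\eta(u)+\sum_j\lambda_j\nabla g_j(\bar u)\to0.$$
*Then $u^*$ is a KKT point.*

**Proof** Eventually $\lambda_j=0$ for $j\notin\mathcal A$, and the terms with $i\notin I$ are unaffected by smoothing. Thus
$$\sum_{i\in I}d_i^T\mu_i+\sum_{j\in\mathcal A}\lambda_j\nabla g_j(\bar u)=-\nabla S(u^*)+o(1),\tag{3.1}$$
where $\|\mu_i\|=\varphi_\eta'(\|d_iu\|)$. Put $v=\bar u-u^*$. For $i\in I$ we have $\|d_iv\|\le\|d_iu\|+O(\eta)$, so
$$\|\mu_i\|\le C\max\{\|d_iu\|,\eta/2\}^{p-1}\le C'(\|d_iv\|+\eta)^{p-1}.\tag{3.2}$$

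For $j\in\mathcal A$, let $a_j=\nabla g_j(u^*)$ and $\gamma_j=-\langle a_j,v\rangle$. Convexity gives $\gamma_j\ge0$, and $\gamma_j\to0$. If $\lambda_j>0$, then $g_j(\bar u)=g_j(u^*)=0$. Hence Lemma 2.2 yields
$$\Gamma:=\sum_{j\in\mathcal A}\lambda_j\|\nabla g_j(\bar u)-a_j\|\le C\sum_{j\in\mathcal A}\lambda_j\gamma_j^{\nu/(1+\nu)}.\tag{3.3}$$

We next bound $\lambda_j$ in terms of $\gamma_j$. For $J\subset I$, define
$$K_J=\{z:\ d_iz=0\ (i\in J),\ \ \langle a_j,z\rangle\le0\ (j\in\mathcal A)\}.$$
By Lemma 2.1, there is one constant $C_H$ with $\operatorname{dist}(v,K_J)\le C_H\max_{i\in J}\|d_iv\|$ for all $J$, the empty maximum being zero. Choose $c>0$ with $cC_H\|a_j\|<1$ for all $j\in\mathcal A$.

Fix $j$ with $\gamma_j>0$, and take $J=\{i\in I:\|d_iv\|\le c\gamma_j\}$. The projection of $v$ onto $K_J$ has negative inner product with $a_j$. So $K_J$ contains a vector $z$ with $\langle a_j,z\rangle=-1$. There are only finitely many pairs $(J,j)$, so $z$ can be taken from a fixed finite set.

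Pair (3.1) with $z$. The terms with $i\in J$ vanish, and by (3.2) those with $i\in I\setminus J$ are $O(\gamma_j^{p-1})$. All products $\langle a_{j'},z\rangle$ are nonpositive. Therefore
$$\lambda_j\le C(1+\Gamma+\gamma_j^{p-1}).$$
Inserting this in (3.3) gives
$$\Gamma\le C\sum_{j\in\mathcal A}\Big((1+\Gamma)\gamma_j^{\nu/(1+\nu)}+\gamma_j^{\,p-1/(1+\nu)}\Big)=o(1)(1+\Gamma).$$
Hence $\Gamma\to0$. By (3.1), $-\nabla S(u^*)$ lies in the closure of the cone $\{\sum_{I}d_i^T\mu_i+\sum_{\mathcal A}\lambda_ja_j:\lambda_j\ge0\}$. This cone is finitely generated, and therefore closed. ∎

**Theorem 3.1** *Let Assumption 2.1 hold with $p>1/(1+\nu)$. Then*

1. *every accumulation point of the ESDA subsequence $\{u_{k_l}\}$ is a KKT point, and hence is Fréchet stationary;*
2. *every local minimizer of (1.1) is a KKT point.*

**Proof** Part 1 follows from Proposition 2.1 and Lemma 3.1. For Part 2, minimize $F_\eta(u)+\|u-u^*\|^2$ over the intersection of $\Omega$ with a small closed ball about the local minimizer $u^*$. Since $F_\eta\to F$ uniformly, the minimizers tend to $u^*$. Their optimality conditions give the hypotheses of Lemma 3.1 with $\bar u=u$. ∎

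For strongly convex constraints, exponents below $1/2$ can be treated by a square-root error bound, of the kind known for convex quadratic systems (see [15]).

**Theorem 3.2** *Let $\varphi(t)=t^p$ with $p\ne1/2$, and let Assumption 2.1 hold with $\nu=1$. Suppose that each $g_j$ is affine or strongly convex. Then every accumulation point $u^*$ of $\{u_{k_l}\}$ is a KKT point or a strict local minimizer. In either case it is Fréchet stationary.*

**Proof** By Theorem 3.1 we may assume $p<1/2$. We keep the notation of Lemma 3.1, noting that (3.1) holds for every $p$.

Case 1: For every strongly convex active constraint $g_j$, some vector of $K_I$ has negative inner product with $a_j$. Pairing (3.1) with the sum of these vectors shows that the corresponding $\lambda_j$ are bounded. Affine constraints contribute nothing to $\Gamma$. So $\Gamma\to0$, and $u^*$ is a KKT point.

Case 2: Some strongly convex active constraint has $a_j\perp K_I$. Strong convexity and Lemma 2.1 give, for $u\in\Omega$,
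$$c\|u-u^*\|^2\le-\langle a_j,u-u^*\rangle\le C\max_{i\in I}\|d_iu\|.$$
Thus $F(u)-F(u^*)\ge c'\|u-u^*\|^{2p}-C'\|u-u^*\|$ near $u^*$. Since $2p<1$, the point $u^*$ is a strict local minimizer. ∎

## 4 Sharpness of the Exponent

### 4.1 The construction

Let $\varphi(t)=t^p$ with $0<p<1$. We use $N\times N$ images, $n=N^2$, and forward differences, with differences across the image boundary set to zero. Then $\sum_i\|d_iu\|^2\le8\|u\|^2$. Let $e$ be the positive constant image of unit norm, and write
$$u=w(u)e+y(u),\qquad y(u)\perp e.$$

Define the ramp $\ell$ by $\ell_{(j,k)}=(j+k-N-1)/\sqrt2$, and put $b=\sum_id_i^Td_i\ell$. Direct calculation gives
$$\ell\perp e,\quad b\perp e,\quad\|d_i\ell\|\le1,\quad\|\ell\|\le\langle b,\ell\rangle=N(N-1),\quad1\le\|b\|\le\sqrt{8n}.\tag{4.1}$$
Our problem is
$$\min_{u\in\Omega}\ \sum_i\|d_iu\|^p+\tfrac12\|u-f\|^2,\qquad\Omega=\{u:\ g(u):=|w|^{1/p}+\|y\|^2-\langle b,y\rangle\le0\},\tag{4.2}$$
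with data near $f_0=e-b$. Since $g(b/2)<0$, Assumption 2.1 holds for every $\nu\in(0,1]$ with $p\le1/(1+\nu)$. For $p=1/2$, the set $\Omega$ is the ball $\|u-b/2\|\le\|b\|/2$.

**Theorem 4.1** *Let $0<p<1$ and $\tau_1\in[1/2,1)$, and fix the other parameters $\rho,\delta,\tau,s_0,\eta_0,\bar\alpha$ of ESDA. For every sufficiently large $N$ there is $\varepsilon>0$ such that the following hold for (4.2) whenever $\|f-f_0\|<\varepsilon$ and $\langle f,e\rangle>1$.*

1. *For every $u_0\in\Omega$ and all stepsizes allowed in Section 2.3, $u_k\to0$.*
2. *The point $0$ is not limiting stationary.*

Together with Theorem 3.1, this gives the exact threshold.

**Corollary 4.1** *Let $\varphi(t)=t^p$, $0<\nu\le1$ and $\tau_1\in[1/2,1)$. The accumulation points of $\{u_{k_l}\}$ are limiting stationary for all problems satisfying Assumption 2.1 if and only if $p>1/(1+\nu)$. The same equivalence holds for Fréchet stationarity and for the KKT condition.*

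The idea is as follows. The fidelity term rewards an increase of $w$, and the constraint allows it only if the image has enough variation. The true penalty is cheapest when this variation sits in one pixel, and doing so decreases $F$. The smoothed penalty is nearly quadratic for small gradients, so it favors spreading the variation over the image. This creates a well of $F_\eta$ that shrinks to $0$. We show that ESDA always enters this well and never leaves it.

### 4.2 Auxiliary estimates

Constants $c,C,c_1,C_1,\dots$ are positive and depend only on $p,\tau,\bar\alpha,s_0$. A constant $C_N$ may also depend on $N$. By (4.1),
$$|w(u)|\le\langle b,u\rangle^p\le\Big(\sum_i\|d_iu\|\Big)^p\le r(u)\quad\text{for }u\in\Omega.\tag{4.3}$$
Also $\|y(u)\|\le C_N\sum_i\|d_iu\|\le C_Nr(u)^{1/p}$ for every $u$.

Give pixel $(1,1)$ the index $1$. Let $\sigma$ be the mean-zero part of the image that equals $-1/\sqrt2$ at this pixel and $0$ elsewhere. Then $d_1\sigma=d_1\ell$ is a unit vector and $d_i\sigma=0$ for $i\ne1$. Hence
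$$r(\sigma)=\langle b,\sigma\rangle=1,\qquad\langle\sigma,\ell\rangle=(N-1)/2>0.$$

**Lemma 4.1** *Fix $N\ge2$ and let $X=\{x\perp e:\langle b,x\rangle=1\}$. On $X$ we have $r\ge1$, and $r(x)\to1$ implies $x\to\sigma$. Moreover, there is $a_0>1$ such that the directional derivative satisfies*
$$r'(x;\sigma-x)\le-\tfrac p2\,(r(x)-1)\quad\text{for all }x\in X\text{ with }r(x)\le a_0.$$

**Proof** On $X$ we have $1\le\sum_i\|d_ix\|\le r(x)^{1/p}$. If $r(x)=1$, exactly one gradient $d_ix$ is nonzero. The grid with pixel $i$ removed is connected, so $x$ is constant off that pixel. If $i\ne1$, the vanishing gradient at its left or upper neighbor makes $x$ constant everywhere, which is impossible. So $i=1$ and $x=\sigma$. Since $r$ is coercive on $e^\perp$, the first statement follows.

The same argument shows that $x\mapsto(d_ix)_{i\ne1}$ is injective on $\{e,b\}^\perp$. Put $\pi(x)=\sum_{i\ne1}\|d_ix\|^p$. Then $\|x-\sigma\|^p\le C_N\pi(x)$ on $X$, so $\|x-\sigma\|=o(\pi(x))$ as $x\to\sigma$. The second statement now follows from
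$$r(x)=1+\pi(x)+O(\|x-\sigma\|),\qquad r'(x;\sigma-x)=-p\,\pi(x)+O(\|x-\sigma\|).\qquad∎$$

Put $\phi(t)=\varphi_1(t)-\varphi_1(0)$, where $\varphi_1$ is the smoothing with $\eta=1$, and put $\chi=p2^{1-p}<1$. For $t\ge1$ we have $\phi(t)=t^p-2^{-p}$. On $[0,1]$, the derivative $\phi'(t)=pt\big(\frac{1+t^2}2\big)^{p-1}$ is increasing, lies between $pt$ and $t$, and equals $\chi t+O(t^3)$.

**Lemma 4.2** *For $\tau_1\in[1/2,1)$ and $t\ge0$,*
$$\phi(t)\le\varphi_{\tau_1}(t)-\varphi_{\tau_1}(0)\le\tfrac1p\,t\phi'(t)-c\min\{t^2,1\}.$$

**Proof** The derivative $\varphi_\eta'(t)$ is nonincreasing in $\eta$. This gives the first inequality and reduces the second to $\tau_1=1/2$. For $t\ge1$, the middle term is then $t^p-4^{-p}$, while $t\phi'(t)/p=t^p$.

For $0<t\le1$, put $x=t^2$. We have $\varphi_{1/2}(t)\le(x+\frac14)^p$ and $\ln(1+4x)\le4x/\sqrt{1+4x}\le4x/(1+x)$. By Jensen's inequality,
$$\varphi_{1/2}(t)-\varphi_{1/2}(0)\le p\int_0^x\big(s+\tfrac14\big)^{p-1}ds\le px\Big(\frac{\ln(1+4x)}x\Big)^{1-p}\le\chi\,\frac{t\phi'(t)}p.$$
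Since $\chi<1$ and $t\phi'(t)/p\ge t^2$, the claim follows. ∎

For a point $u$ and a parameter $\eta$, write
$$t_i=\|d_iu\|/\eta,\qquad Q=\sum_i\min\{t_i^2,1\},\qquad\omega=w(u)/\eta^p.$$
Since $\phi'(t)\le\min\{t,1\}$, we have $\|\nabla r_\eta(u)\|\le\sqrt{8Q}\,\eta^{p-1}$. Define
$$E_\eta(u):=F_\eta(u)-F_\eta(0)=\eta^p\Big(\sum_i\phi(t_i)-\omega\Big)+\langle b,u\rangle+\tfrac12\|u\|^2-\langle f-f_0,u\rangle.\tag{4.4}$$

Let $\eta^*=n^{-2/(4-3p)}$. As $N\to\infty$,
$$n(\eta^*)^{2-p}\to0,\qquad n(\eta^*)^{2-2p}\to\infty.\tag{4.5}$$
From now on, $0<\eta,\varepsilon\le\eta^*$ and $\|f-f_0\|\le\varepsilon$. In Lemmas 4.3–4.5, $o(1)$ refers to $N\to\infty$, uniformly in $\eta,\varepsilon,f$ and the points involved. For a constant $M$ chosen below, the well is the set $\mathcal T_\eta$ defined by
$$\mathcal N_\eta=\{u\in\Omega:\varepsilon\|u\|\le\eta^p\},\qquad\mathcal T_\eta=\{u\in\mathcal N_\eta:E_\eta(u)\le-M\eta^p\}.$$
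By (4.4), every $u\in\mathcal T_\eta$ satisfies
$$\sum_i\phi(t_i)-\omega\le1-M.\tag{4.6}$$

**Lemma 4.3** *The following statements hold.*

(i) *$E_\eta(u)\ge\frac14\|u\|^2-o(1)$ on $\Omega$.*

(ii) *There is $M_0\ge4$, depending only on $p$, such that for $M\ge M_0$ and $u\in\mathcal T_\eta$,*
$$\|y(u)\|\le C_N\eta,\qquad\|u\|\le C_N\eta^p,\qquad\langle\nabla r_\eta(u),\ell\rangle\ge\eta^{p-1}.$$

**Proof** The function $s^p+t^p-(s+t)^p$ increases in each variable. Hence $m\ge1$ numbers $t_i\ge T$ with sum $P$ satisfy
$$\sum t_i^p\ge P^p+(m-1)(2-2^p)T^p.\tag{4.7}$$
Fix $T\ge1$ with $(2-2^p)T^p\ge2$, and put
$$P=\sum_{t_i>T}t_i,\qquad Y=\sum_{t_i\le T}\langle d_i\ell,d_iu\rangle/\eta.$$
By (4.7) and the bound $\phi(t)\ge ct^2$ on $[0,T]$, we have $\sum_i\phi(t_i)\ge P^p+cQ-2$. By (4.3), $\omega\le(P+Y_+)^p$. Thus
$$\sum_i\phi(t_i)-\omega\ \ge\ cQ-2-\big((P+Y_+)^p-P^p\big)\ \ge\ cQ-2-Y_+^p.\tag{4.8}$$
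Since $Y_+\le T\sqrt{nQ}$, the right side is at least $-Cn^{p/(2-p)}$. Part (i) follows from (4.4), (4.5) and $\langle b,u\rangle\ge0$.

For $u\in\mathcal T_\eta$, (4.6) and (4.8) give $Y>0$ and
$$cQ+M-3\le(P+Y)^p-P^p\le Y^p.$$
If $P>0$, then $1\le pP^{p-1}Y\le P^{p-1}Tn$. So $\sum_it_i\le C_N$, which gives the first two bounds. Finally, the expansion of $\phi'$ at zero and the bound $\phi'\le1$ give
$$\eta^{1-p}\langle\nabla r_\eta(u),\ell\rangle\ge\chi Y-CQ\ge\chi Y-C'Y^p.$$
This is at least $1$ when $M_0$ is large, because $Y^p\ge M_0-3$. ∎

### 4.3 Behavior of the iterates

We first show that the extrapolated candidate is rejected at low energy.

**Lemma 4.4** *There is $\kappa>0$, depending only on $p$ and $s_0$, with the following property for large $N$. If $\eta_k\le\eta^*$ and $E_{\eta_k}(u_k)\le\kappa^2/8$, then $u_{k+1}=\bar u_{k+1}$.*

**Proof** Suppose that $\hat u=\hat u_{k+1}$ is selected. By Lemma 4.3(i), both $q_{k+1}$ and $\hat u$ have norm at most $\kappa$. Also $\varepsilon\le\kappa$ for large $N$, so $z=z_{k+1}=s_0(e-b)+O(\kappa)$. For some $\lambda\ge0$,
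$$\hat u-z+s_{k+1}\nabla r_{\eta_k}(z)+\lambda\nabla g(\hat u)=0.$$
Pair this with $y(z)$. Since $\langle\nabla r_{\eta_k}(z),y(z)\rangle\ge0$, we obtain
$$\lambda\langle2y(\hat u)-b,y(z)\rangle\le\langle y(z)-y(\hat u),y(z)\rangle.$$
Dividing by $\|b\|^2\ge1$ gives $\lambda(s_0+O(\kappa))\le s_0^2+O(\kappa)$. So $\lambda\le2s_0$ when $\kappa$ is small. Pairing the same equation with $e$ now yields
$$s_0+O(\kappa)\le\kappa+\frac{2s_0}p\,\kappa^{1/p-1},$$
which is false for small $\kappa$. ∎

The next lemma describes an iteration at which $\eta$ is reduced.

**Lemma 4.5** *Suppose that $\eta=\eta_k\le\eta^*$ is reduced at iteration $k$, and that $u=u_k$ and $\bar u=\bar u_{k+1}$ lie in $\mathcal N_\eta$. Let $t_i,Q,\omega$ refer to $u$. For large $N$:*

(i) *$E_{\tau_1\eta}(\bar u)\le(C_1-c_1Q)\eta^p$ and $u_{k+1}=\bar u$.*

(ii) *$Q\ge n\eta^{2-2p}$.*

(iii) *There is a constant $C_2$ such that, for every fixed $Q_0$ and all $N$ large in terms of $Q_0$, the inequality $Q\le Q_0$ implies $\sum_i\phi(t_i)-\omega\ge-C_2$.*

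**Proof** Write $\bar u=\bar we+\bar y$. By (2.1), $\|\bar u-u\|\le C\eta$ and
$$\nabla r_\eta(u)+\bar u-e+b+\lambda\nabla g(\bar u)=\zeta,\qquad\|\zeta\|\le C\eta+\varepsilon,\tag{4.9}$$
where $\lambda\ge0$ and $\lambda g(\bar u)=0$.

To prove (i), we use an Euler-type identity for the scaling $(w,y)\mapsto(sw,s^{1/p}y)$. Let $\xi=\bar we+\bar y/p$. Then
$$\lambda\langle\nabla g(\bar u),\xi\rangle=\tfrac\lambda p\big(g(\bar u)+\|\bar y\|^2\big)\ge0,\qquad\langle\bar u+b,\xi\rangle\ge\|\bar u\|^2+\langle b,\bar u\rangle.$$
Since $\bar u\in\mathcal N_\eta$, we have $\langle\zeta,\xi\rangle\le\frac12\|\bar u\|^2+C\eta^p$. Moreover,
$$\langle\nabla r_\eta(u),\xi\rangle=\tfrac1p\langle\nabla r_\eta(u),\bar u\rangle\ge\eta^p\Big(\tfrac1p\sum_it_i\phi'(t_i)-C\sqrt Q\Big).$$
Pairing (4.9) with $\xi$ therefore gives
$$\frac1p\sum_it_i\phi'(t_i)+\eta^{-p}\Big(-\bar w+\langle b,\bar u\rangle+\frac12\|\bar u\|^2\Big)\le C\sqrt Q+C.\tag{4.10}$$
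The expression in parentheses differs from $h(\bar u)-h(0)$ by at most $\eta^p$. So Lemma 4.2 yields
$$r_{\tau_1\eta}(u)-r_{\tau_1\eta}(0)+h(\bar u)-h(0)\le(C+C\sqrt Q-cQ)\eta^p.\tag{4.11}$$
On the segment $[u,\bar u]$ we have $\|\nabla r_{\tau_1\eta}\|\le C(\sqrt Q+1)\eta^{p-1}$. Hence $u$ may be replaced by $\bar u$ in (4.11), with a larger $C$. Absorbing $\sqrt Q$ proves the first claim in (i).

By Lemma 4.2, $E_\eta(\bar u)\le E_{\tau_1\eta}(\bar u)\le C_1\eta^p$, and so $\|\bar u\|=o(1)$ by Lemma 4.3(i). Also $|h(u)-h(\bar u)|\le C\sqrt n\,\eta=o(1)$. Thus (4.11) and Lemma 4.2 give $E_\eta(u)\le o(1)$, and Lemma 4.4 shows that $u_{k+1}=\bar u$.

To prove (ii), pair (4.9) with $e$. This gives $\bar w>0$ and
$$\lambda=(p+o(1))\,\bar w^{\,1-1/p}\to\infty.$$
Pairing (4.9) with $\ell$ and using (4.1) then gives $\langle\nabla r_\eta(u),\ell\rangle=(1+o(1))\lambda n$. Consequently,
$$\Lambda:=\lambda\eta^{1-p}\le\frac{1+o(1)}n\sum_i\phi'(t_i)\le2\sqrt{Q/n}.\tag{4.12}$$
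Since $\lambda\ge2$ for large $N$, (ii) follows.

To prove (iii), let $Q\le Q_0$. Then $\Lambda\to0$ by (4.12). Since $\bar w/\eta^p=\omega+o(1)$, we obtain
$$\omega\to\infty,\qquad\Lambda=(p+o(1))\,\omega^{1-1/p}.$$
Now split the pixels at the value $1$, and put
$$Y=\sum_{t_i\le1}t_i,\quad A=\sum_{t_i\le1}t_i\phi'(t_i),\quad P=\sum_{t_i>1}t_i,\quad m=\#\{i:t_i>1\}.$$
We have $A+m\le Q\le A/p+m$ and $Y\le\sqrt{nQ_0}$. Since $\phi'$ increases on $[0,1]$, Chebyshev's sum inequality gives $Y\sum_{t_i\le1}\phi'(t_i)\le nA$. By (4.12),
$$\Lambda Y\le(1+o(1))(A+mY/n)=A+o(1).$$
In particular $Y=o(\omega^{1/p})$. By (4.3), $P\ge\omega^{1/p}-Y>0$, and hence
$$P^p\ge\omega-(1+o(1))\,p\,\omega^{1-1/p}Y\ge\omega-A-o(1).\tag{4.13}$$
On the other hand, (4.10) gives $A/p+\sum_{t_i>1}t_i^p\le\omega+C\sqrt Q+C$. Combining this with (4.13), and with (4.7) for $T=1$, we get
$$(1/p-1)A+(2-2^p)m\le C\sqrt Q+C.$$
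The left side is at least $cQ$. So $Q$ is bounded by a constant independent of $Q_0$. Finally, by (4.13),
$$\sum_i\phi(t_i)-\omega\ge P^p-m-\omega\ge-Q-o(1),$$
which proves (iii). ∎

We now fix
$$M=\max\{M_0,C_2+2\},\qquad Q_0=(M+C_1)/c_1.$$
We then fix any $N$ so large that Lemmas 4.4–4.5 apply, $\eta^*<\eta_0$, and $n(\eta^*/2)^{2-2p}>Q_0$. This is possible by (4.5). It remains to show that a long gradient step cannot leave the well.

**Lemma 4.6** *For all sufficiently small $\varepsilon$ the following holds. If $\eta\le\eta^*$, $u\in\mathcal T_\eta$, $s>0$, and the point $v=\Pi_\Omega(u-s\nabla F_\eta(u))$ satisfies $F_\eta(v)\le F_\eta(u)$, then $v\in\mathcal T_\eta$.*

**Proof** Otherwise there is a sequence of such configurations with $\varepsilon\to0$ and $\eta^p<\varepsilon\|v\|$. All limits below are taken along this sequence, with $N$ fixed. In particular $\eta\to0$.

We have $r\le r_\eta$, $r_\eta(0)\le n\eta^p$ and $E_\eta(v)\le0$. Therefore
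$$r(v)-w(v)+\tfrac12\|v\|^2\le(n+1)\varepsilon\|v\|.$$
By (4.3), $v\to0$ and $|w(v)|\le r(v)\le w(v)+o(\|v\|)$. Then $\|y(v)\|\le C_Nr(v)^{1/p}=o(\|v\|)$. It follows that $w(v)>0$ and
$$\|v\|\sim w(v)\sim\langle b,v\rangle^p\sim r(v).$$
Lemma 4.1 gives $y(v)/\langle b,v\rangle\to\sigma$, and so $\langle v,\ell\rangle\sim w(v)^{1/p}\langle\sigma,\ell\rangle$.

Since $\eta^p=o(w(v))$, Lemma 4.3(ii) shows that eventually
$$\langle u-v,e\rangle<0,\qquad\langle u-v,\ell\rangle<0.$$
For some $\lambda\ge0$, the projection satisfies
$$(u-v)/s=\nabla r_\eta(u)+u-f+\lambda\nabla g(v).$$
Pairing with $e$ gives $\lambda\,w(v)^{1/p-1}=O(1)$, so $\lambda=o(\eta^{p-1})$. Pairing with $\ell$ and using Lemma 4.3(ii) gives
$$0>\eta^{p-1}-O(1)-o(\eta^{p-1}),$$
a contradiction. ∎

### 4.4 Proof of Theorem 4.1

Choose $\varepsilon\le\eta^*$ so small that Lemma 4.6 applies and
$$\varepsilon\operatorname{diam}\Omega\le(\eta^*/4)^p,\qquad\varepsilon C_N\le2^{-p},\qquad1+\varepsilon<a_0,\tag{4.14}$$
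where $C_N$ is the constant of Lemma 4.3(ii).

To prove Part 1, let $\eta$ be the first value of the smoothing parameter that is at most $\eta^*$. Then $\eta>\eta^*/2$, and $\mathcal N_\eta=\mathcal N_{\tau_1\eta}=\Omega$ by (4.14). By Proposition 2.1, this value is reduced at some iteration $k$. Lemma 4.5(ii) gives $Q>Q_0$ there, so $u_{k+1}\in\mathcal T_{\eta_{k+1}}$ by Lemma 4.5(i). This holds for every starting point.

Now suppose that $u_k\in\mathcal T_{\eta_k}$ with $\eta_k\le\eta^*$. Lemmas 4.4 and 4.6 give
$$u_{k+1}=\bar u_{k+1}\in\mathcal T_{\eta_k}.$$
If $\eta_k$ is not reduced, then $u_{k+1}\in\mathcal T_{\eta_{k+1}}$. If it is reduced, then (4.6) and Lemma 4.5(iii) force $Q>Q_0$, because $1-M<-C_2$. Lemma 4.5(i), Lemma 4.3(ii) and (4.14) then give
$$E_{\eta_{k+1}}(u_{k+1})\le-M\eta_k^p\le-M\eta_{k+1}^p,\qquad\varepsilon\|u_{k+1}\|\le\varepsilon C_N\eta_k^p\le\eta_{k+1}^p.$$
So again $u_{k+1}\in\mathcal T_{\eta_{k+1}}$. By induction, $\|u_k\|\le C_N\eta_k^p$ for all large $k$. Hence $u_k\to0$.

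To prove Part 2, let $a=\langle f,e\rangle\in(1,a_0)$. For small $t>0$, the point
$$u(t)=(t-t^2\|\sigma\|^2)^pe+t\sigma$$
is feasible, with $\|u(t)\|\sim t^p$ and $F(u(t))-F(0)\sim-(a-1)t^p$. So every Fréchet subgradient of $F+\iota_\Omega$ at $0$ has norm at least $a-1$.

Suppose that $0$ is limiting stationary. Then there is a sequence of nonzero feasible points $u=we+y\to0$ with Fréchet subgradients $\zeta\to0$. Along any feasible differentiable curve starting at $u$, the right derivative of $F$, when it exists, is at least $-\|\zeta\|$ times the initial speed.

The derivative of $F$ in the direction $e$ tends to $-a$, so this direction is eventually infeasible. Hence $g(u)=0$ and $w\ge0$. The direction $-u$ is feasible, and $F'(u;-u)=-p\,r(u)+O(\|u\|)$. So $r(u)=O(\|u\|)$, and it follows that
$$w\sim\|u\|,\qquad\|y\|=O(w^{1/p}),\qquad\langle b,y\rangle\sim w^{1/p}.$$
Put $x=y/\langle b,y\rangle\in X$. For $v\perp e$ with $\|v\|=O(w^{1/p})$, consider the feasible curve
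$$y(t)=y+tv,\qquad w(t)=\big(\langle b,y(t)\rangle-\|y(t)\|^2\big)^p.$$
Its initial speed is $O(w)$, and $w'(0)=pw^{1-1/p}\langle b,v\rangle+o(w)$. Therefore
$$r'(y;v)-apw^{1-1/p}\langle b,v\rangle\ge-o(w).$$
The choices $v=\pm y$ give $r(y)/w\to a$, that is, $r(x)\to a$. The choice $v=\langle b,y\rangle(\sigma-x)$ gives $\liminf r'(x;\sigma-x)\ge0$. But Lemma 4.1 gives
$$\limsup r'(x;\sigma-x)\le-\tfrac p2(a-1)<0.$$
This contradiction completes the proof. ∎

**Remark 4.1** (1) The only constant image in $\Omega$ is $0$. So the limit is affine-scaled stationary, in agreement with [8].

(2) The proof also applies when $u_{k+1}=\bar u_{k+1}$ at every iteration. Thus Theorem 4.1 holds for the smoothing projected gradient method without extrapolation.

(3) For $f=f_0$, (4.3) gives $F(u)\ge F(0)+\frac12\|u\|^2$ on $\Omega$, so $0$ is the global minimizer. It is not a KKT point, because $\langle\nabla h(0),e\rangle=-1$, while $\nabla g(0)$ and all vectors $d_i^T\mu_i$ are orthogonal to $e$. Hence the exponent in Part 2 of Theorem 3.1 is sharp as well.

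## 5 Conclusion

For convex constraints with $\nu$-Hölder gradients that satisfy Slater's condition, the affine-scaled stationarity guarantee for ESDA improves to the KKT condition when $p>1/(1+\nu)$. At and below this exponent, with $\tau_1\ge1/2$, it cannot be improved even to limiting stationarity, and changing the starting point does not help.

The counterexample is stable under small perturbations of the data, but it uses an exact tangency between $\Omega$ and the constant images. It concerns stationarity rather than a large error in value, since its optimality gap is at most $\varepsilon^2/2$. We have not determined whether attraction from every starting point can also occur when $\tau_1<1/2$.
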